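# How Far Is Monocular SLAM from Linear Least Squares? Sharp Thresholds for Maximum Likelihood with Known Attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an exact gyroscope and known data association, noise-free monocular SLAM is a linear regression. This paper determines what remains of that fact for maximum likelihood estimation under Gaussian pixel and velocity noise. Suppose that every observed depth is confined to a given interval whose endpoints have ratio at most $\rho$. Weighted linear least squares then minimizes the negative log-likelihood cost within a factor $\rho^2$, and one second-order cone program does so within $K(\rho)=(1+\rho)^2/(4\rho)$. We prove that the second factor is optimal: in the worst case, improving it by any constant is NP-hard, for every $\rho>1$ and all fixed sensor noise levels. Without depth intervals, every constant factor is NP-hard. The results include bundle adjustment with known rotations. When the residuals are also bounded, we identify the excitation needed for tractability. The cost is convex on the feasible set if a computable excitation-to-noise ratio is at least 3. Every smaller lower bound on this ratio leaves the problem NP-hard, provided that noise levels may differ between measurements. A local parallax condition, independent of the size of the map, ensures the convex case.

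## I. Introduction

### A. Literature review

Huang, Lai, Frese and Dissanayake [2] asked how far simultaneous localization and mapping (SLAM) is from a linear least squares problem. For a monocular camera with measured angular and linear velocities, PEBO-SLAM [1] gives a complete answer in the absence of noise. Integrating the velocities yields a frame in which each bearing is an exact linear equation in constant unknowns. Related linear structure underlies the filters and observers of [3]–[5].

As noted in [1], this transformation does not preserve the noise distribution. The error in each linear equation is the image error multiplied by an unknown depth. The likelihood is therefore a sum of ratios, and one needs to know whether this nonlinearity can also be removed, and if not, how much it costs.

The familiar sources of difficulty in SLAM do not settle the question, because they involve unknown rotations. This applies to the hardness inherited from rotation averaging [6], the integer problem in orientation estimation [7], and structure from motion with missing data [8]. With known rotations, the *largest* reprojection error is quasiconvex and can be minimized efficiently [9], [10]. For the *sum of squares*, which is the Gaussian likelihood cost, there are branch-and-bound methods [11] and sufficient tests of global optimality [12]. Abstract sum-of-ratios problems are NP-hard [13], and a feedback arc set problem arises in outlier removal for translation averaging [14]. We know of no earlier result that determines the approximability of the least squares reprojection problem with known rotations.

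### B. Overview and paper organization

The upper bounds below have short proofs. The main work is to show that they cannot be improved. We encode linear equations by exactly concurrent viewing rays, and add one view with a short baseline whose cost is nonconvex in the depths. It is then NP-hard to decide whether the depths can be moved to the ends of their intervals or must almost all stay near one interior value.

Section II gives the hardness result that we start from, and Section III states the problem. Section IV determines the optimal approximation factor. Section V treats excitation, and Section VI concludes.

### C. Contributions

All statements assume exact attitude and known data association. The lower bounds are worst-case statements.

- **C1** With depth intervals of ratio at most $\rho$, the optimal polynomial-time approximation factor is $K(\rho)$, unless P = NP (Theorems 1 and 2).
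- **C2** With positive depth as the only constraint, no constant factor is achievable, unless P = NP. This holds with or without odometry (Theorem 2).
- **C3** With depth intervals and bounded residuals, the excitation-to-noise ratio 3 separates a convex problem from an NP-hard one (Theorems 3 and 4). The convexity test goes back to [12]. Its optimality, which we prove for instances with unequal noise levels, and the local criterion in Corollary 1 are added here.

### D. Notations

We write $|\cdot|$ for the Euclidean norm and $\Pi_y=I-yy^\top/|y|^2$. Input data and fixed parameters are rational. A feasible point is a *factor-$K$ solution* if its cost is at most $K$ times the infimum.

## II. Preliminaries

We use the following consequence of the PCP theorem and parallel repetition [15], [16].

**Label Cover.** For every $\varepsilon_0>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph without isolated vertices, with a map $\pi_f:\Sigma\to\Sigma$ for each edge $f=(w,w')$. A labeling $\lambda$ of the vertices satisfies $f$ if $\pi_f(\lambda_{w'})=\lambda_w$. One must distinguish the case that some labeling satisfies every edge from the case that none satisfies more than a fraction $\varepsilon_0$ of the edges.

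A *difference system* has variables $t_1,\dots,t_N$, constants $t_{\rm lo}=0$ and $t_{\rm hi}=1$, and equations
$$t_{i_1}-t_{i_2}=t_{i_3}-t_{i_4}, \tag{1}$$
whose indices may repeat or refer to the constants. A *$\tau$-solution* has all $t_i\ge-\tau$ and satisfies each equation up to an error $\tau$.

The next lemma follows the approach by which two-prover games yield hardness of quadratic programming [17].

**Lemma 1.** Fix $p\in(0,1)$ and $\beta>0$. There are constants $\tau,B>0$ for which it is NP-hard to distinguish the following cases:

- **Yes:** the system has a solution in $\{0,1\}^N$ with exactly $pN$ ones.
- **No:** every $\tau$-solution has $|t_i-p|\le\beta$ for all but $\beta N$ indices.

This holds for systems with at most $BN$ equations that contain, for every $i$, an equation $t_i-t_{\rm lo}=t_{\rm hi}-t_{i'}$.

*Proof.* Take a Label Cover instance with $\varepsilon_0=\beta^3$, and write $p=p_1/p_2$ with positive integers $p_1,p_2$. Introduce a variable for every edge $f$, endpoint $w$ of $f$, and map $\phi:\Sigma\to\{1,\dots,p_2\}$. Call $(w,S_\phi)$ its type, where $S_\phi=\{l:\phi(l)\le p_1\}$.

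Every type $(w,S)$ with $S\subseteq\Sigma$ occurs. Choose one variable $t_{w,S}$ of each type and equate the others of that type to it. Impose
$$t_{w,\emptyset}=0,\qquad t_{w,\Sigma}=1,\qquad t_{w,S\cup\{l\}}-t_{w,S}=t_{w,\{l\}}\quad(l\notin S),$$
$$t_{w,\{l\}}=t_{w',\pi_f^{-1}(l)}\quad(f=(w,w')).$$
Also impose $t_i=1-t_{w,\Sigma\setminus S}$ for every variable $t_i$ of type $(w,S)$. These are $O(N)$ equations of the form (1).

If $\lambda$ satisfies every edge, give each variable of type $(w,S)$ the value 1 when $\lambda_w\in S$, and 0 otherwise. This is a solution with exactly $pN$ ones.

Now suppose that no labeling satisfies more than a fraction $\varepsilon_0$, and let $t$ be a $\tau$-solution. Constants in $O(\tau)$ depend only on $\Sigma$. Normalize the positive part of $(t_{w,\{l\}})_{l\in\Sigma}$ to a probability vector $\mu_w$. Each variable of type $(w,S)$ equals $\mu_w(S)+O(\tau)$. The image $\nu_f$ of $\mu_{w'}$ under $\pi_f$ equals $\mu_w+O(\tau)$.

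Labels drawn independently from the $\mu_w$ satisfy $f$ with probability
$$\mu_w^\top\nu_f=|\mu_w|^2+O(\tau)=|\nu_f|^2+O(\tau).$$
Moreover, $|\nu_f|^2\ge|\mu_{w'}|^2$, since merging nonnegative entries cannot decrease the norm. Hence the average of $|\mu_w|^2$ over edges and their endpoints is at most $\varepsilon_0+O(\tau)$.

For uniformly random $\phi$, the number $\mu_w(S_\phi)$ has mean $p$ and variance $p(1-p)|\mu_w|^2$. Thus
$$\frac1N\sum_i(t_i-p)^2\le\frac{\varepsilon_0}{4}+O(\tau)\le\beta^3$$
for small $\tau$. Markov's inequality gives the No case. ∎

## III. Problem Statement

### A. Kinematic and measurement model

We work in the dynamic extension frame of [1]. The attitudes $Q_0,\dots,Q_T$ at the camera frames are known from the gyroscope, and the initial position is $x_0=0$. The unknown is
$$z=(x_1,\dots,x_T,\ell_1,\dots,\ell_n),$$
consisting of the positions and landmarks in $\mathbb R^3$.

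The integrated velocity $d_k$ measures $x_k-x_{k-1}$ with Gaussian error of covariance $q_kI$. We allow $q_k=\infty$, meaning that odometry is absent.

Observation $j\in\{1,\dots,m\}$ concerns landmark $i(j)$ in frame $k(j)$. Put
$$v_j=\ell_{i(j)}-x_{k(j)},\qquad Q_{k(j)}^\top v_j=(X_j,Y_j,r_j).$$
The depth $r_j$ is positive. The measured pixel $y_j\in\mathbb R^2$ equals $(X_j,Y_j)/r_j$ plus Gaussian error of covariance $\sigma_j^2I$. All errors are independent. We assume that observations and finite-variance odometry connect all positions and landmarks.

Define
$$a_j(z)=\frac{(X_j,Y_j)-r_jy_j}{\sigma_j},\qquad e_j(z)=\frac{a_j(z)}{r_j(z)}.$$
Both $a_j$ and $r_j$ are linear in $z$. The equation $a_j=0$ is the linear regression of [1], written in image coordinates. Twice the negative log-likelihood is, up to an additive constant,
$$J(z)=\mathcal O(z)+\sum_j|e_j(z)|^2,\qquad 
\mathcal O(z)=\sum_k\frac{|x_k-x_{k-1}-d_k|^2}{q_k}. \tag{2}$$

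### B. Problem statement

**Problem 1** (*Maximum likelihood SLAM*). Given depth intervals $0<\underline r_j\le\overline r_j$ and a gate $g\in(0,\infty]$, minimize $J$ on
$$\mathcal C=\{z:\ \underline r_j\le r_j(z)\le\overline r_j,\quad |a_j(z)|\le g\,r_j(z)\ \text{ for all }j\}.$$

The set $\mathcal C$ is convex. The intervals may come from the working range of the camera or from local triangulation. A finite gate corresponds to pixel noise truncated at $g$ standard deviations. Throughout, $\rho$ is an upper bound on all ratios $\overline r_j/\underline r_j$.

If $\mathcal C$ is nonempty, the minimum is attained, because a bound on the cost bounds every $v_j$ and every odometry error. The same argument applies to the surrogate costs below.

**Problem 2** (*No depth prior*). Minimize $J$ subject only to $r_j(z)>0$ for all $j$.

Without odometry, Problem 2 is bundle adjustment with known rotations.

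## IV. The Optimal Approximation Factor

### A. Linear and convex surrogates

Let $\chi_j(r)=(\underline r_j+\overline r_j)r-\underline r_j\overline r_j$ be the chord of $r^2$ over the $j$-th interval. Consider
$$J_{\rm lin}=\mathcal O+\sum_j\frac{|a_j|^2}{\overline r_j^{\,2}},\qquad
J_{\rm cvx}=\mathcal O+\sum_j\frac{|a_j|^2}{\chi_j(r_j)}.$$
The first is a weighted linear least squares cost. The second is a convex underestimator of the kind used in branch-and-bound [11]. Minimizing it on $\mathcal C$ is a second-order cone program.

**Theorem 1** (*Approximation*). On $\mathcal C$,
$$J_{\rm lin}\le J\le\rho^2J_{\rm lin},\qquad J_{\rm cvx}\le J\le K(\rho)J_{\rm cvx}.$$
The minimizers of $J_{\rm lin}$ and $J_{\rm cvx}$ on $\mathcal C$ are therefore solutions of Problem 1 with factors $\rho^2$ and $K(\rho)$, respectively.

*Proof.* The first pair of inequalities is immediate. For $r\in[\underline r_j,\overline r_j]$ we have $\chi_j(r)-r^2=(r-\underline r_j)(\overline r_j-r)\ge0$. Maximizing a quadratic in $1/r$ gives Kantorovich's bound
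$$\frac{\chi_j(r)}{r^2}\le\frac{(\underline r_j+\overline r_j)^2}{4\underline r_j\overline r_j}\le K(\rho).$$
This proves the second pair. If $\hat z$ minimizes $J_{\rm cvx}$, then
$$J(\hat z)\le K(\rho)J_{\rm cvx}(\hat z)\le K(\rho)\min_{\mathcal C}J.$$
The argument for $J_{\rm lin}$ is the same. ∎

For $g=\infty$, the set $\mathcal C$ is a rational polyhedron. The ellipsoid method [19] then attains these guarantees up to an additive error $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

**Remark 1.** The factor $\rho^2$ is sharp for fixed weights. Take $g=\infty$, $\sigma_j=1$, identity attitudes, and cameras at $0$ and $(1,0,0)$, with odometry variance tending to zero. Let them see one landmark at pixels $(0,0)$ and $(\varepsilon,0)$, with depth $h\in[1,\rho]$.

After minimizing over the lateral coordinates, any fixed positive weights give a linear cost proportional to $(1+\varepsilon h)^2$, which selects $h=1$. The corresponding minimum of $J$ at depth $h$ is $(1/h+\varepsilon)^2/2$. The loss tends to $\rho^2$ as $\varepsilon\to0$.

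### B. Encoding linear equations by bearings

We now construct a scene from a difference system. Geometric encodings of arithmetic go back to von Staudt; see [18] for an encoding of linear systems by trusses. Here only camera-to-landmark rays are available, and their depths must stay in the prescribed intervals.

Fix $\rho>b>1$ and $c>1$, and choose
$$0<\delta\le\frac{\rho-b}{4\rho},\qquad 0<\eta\le\frac1{2(c-1)}.$$
Put
$$h(t)=1+(b-1)t,\qquad \psi(h)=c-\frac{c-1}{h}.$$
All attitudes are the identity. In this subsection a *residual* is the predicted pixel minus the measured pixel, without division by $\sigma_j$.

*Reference nodes.* There are three cameras and four landmarks, with nominal positions
$$C_0=(0,0,0),\qquad C_1=(0,1,0),\qquad P=(\eta(c-1),0,0),$$
$$F_1=(1+\delta\rho,0,1),\quad F_2=(1,0,\rho),\quad L_{\rm lo}=(0,0,1),\quad L_{\rm hi}=(0,0,b).$$
Cameras $C_0$ and $C_1$ see all four landmarks. The *probe* $P$ sees $F_1$ and $F_2$. The measured pixels are those of the nominal positions.

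*Variables.* Each $t_i$ has a landmark $L_i$. It is seen from $C_0$ at $(0,0)$ and from $P$ at $(-\eta c,0)$. These $N$ observations from $P$ are called *soft*. All other observations in the scene are *stiff*.

*Equations.* Each equation (1) has two new landmarks $W,W'$ and five *link cameras*. Every link camera sees $F_1$ at $(1,0)$ and two further landmarks at a common pixel:

| Link camera | Landmarks | Pixel |
|---|---|---|
| 1 | $L_{i_1},\ W$ | $(\delta,0)$ |
| 2 | $L_{i_2},\ W$ | $(-\delta,0)$ |
| 3 | $L_{i_3},\ W'$ | $(\delta,0)$ |
| 4 | $L_{i_4},\ W'$ | $(-\delta,0)$ |
| 5 | $W,\ W'$ | $(0,0)$ |

If $L_i=(0,0,h_i)$ and the rays are exact, cameras 1 and 2 force
$$W=\left(\frac{\delta(h_{i_2}-h_{i_1})}{2},\ 0,\ \frac{h_{i_1}+h_{i_2}}2\right). \tag{3}$$
Cameras 3 and 4 determine $W'$ in the same way. Camera 5 equates their first coordinates, which is equation (1) for the heights. The soft residual of $L_i$ is $(\eta\psi(h_i),0)$.

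*Guard.* For Problem 2 only, add a camera with nominal position $C_2=(0,0,1-\kappa)$, where $\kappa=\min\{1/2,\tau(b-1)/2\}$ and $\tau$ comes from Lemma 1. It sees $F_2$ and $L_{\rm hi}$ at their nominal pixels, and every $L_i$ at $(0,0)$.

Call a configuration *admissible* if all depths lie in $[1,\rho]$ when the guard is absent, or if all depths are positive when it is present.

**Lemma 2.** Fix $\rho,b,c$ as above and $p,\zeta\in(0,1)$. There is $\beta>0$, independent of $\delta$ and $\eta$, such that scenes built from the systems of Lemma 1 have the following properties.

1. In the Yes case, some admissible configuration has zero stiff residuals, reference nodes and guard at their nominal positions, and link cameras within $5\delta\rho$ of the origin. Of its soft residuals, $(1-p)N$ have norm $\eta\psi(1)$ and $pN$ have norm $\eta\psi(b)$.
2. There is $\theta>0$, independent of $N$, such that the following holds in the No case. In every admissible configuration with stiff residuals of norm at most $\theta$, all but $\zeta N$ soft residuals have norm at least $(1-\zeta)\eta\psi(h(p))$.

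*Proof.* For the first claim, take a Boolean solution $t$. Put $L_i=(0,0,h(t_i))$, and place $W,W'$ by (3). These landmarks all have height in $[1,b]$.

Each link camera is placed at an intersection in the plane $Y=0$. One line is $X=Z+\delta\rho$, which passes through $F_1$. The other is $X=sZ+X_0$, where $s\in\{-\delta,0,\delta\}$ and $|X_0|\le\delta\rho$. The camera therefore has
$$Z=\frac{X_0-\delta\rho}{1-s}\in[-4\delta\rho,0],\qquad |X|\le3\delta\rho.$$
Its observed depths lie in $[1,b+4\delta\rho]\subseteq[1,\rho]$. The other depths and the residuals are as claimed by construction.

For the second claim, choose $\beta\le\min\{p,\zeta\}$ so that
$$\psi(h(p-\beta))\ge(1-\zeta/2)\psi(h(p)).$$
Translate $C_0$ to the origin. Below, $\theta$ is sufficiently small, and constants in $O(\cdot)$ depend on the fixed parameters but not on $N$.

*Step 1: the reference quadrilateral.* An observation with residual $\epsilon_j$ has $v_j=r_j(y_j+\epsilon_j,1)$. Closing the cycle $C_0,F_1,C_1,F_2$ gives three homogeneous equations in four depths. The nominal points are not coplanar. Hence the unperturbed equations have rank three, and their kernel is spanned by the nominal depth vector $r^\circ$.

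It follows that the actual depth vector is $s(r^\circ+O(\theta))$ for some $s>0$. Without the guard, the depths of $F_1$ and $F_2$ from $C_0$ force $s=1+O(\theta)$. With the guard, rescale the entire configuration to make $s=1$; this preserves residuals and admissibility. In both cases the four nodes are within $O(\theta)$ of their nominal positions.

*Step 2: triangulation.* Suppose that a node is joined to nodes $A,A'$ by stiff observations with different pixels $y,y'$. Its position is
$$A+r(y+\epsilon,1)=A'+r'(y'+\epsilon',1)$$
for some signed scalars $r,r'$. The two directions are uniformly independent, so $|r|+|r'|=O(|A-A'|)$.

Let $H\ge1$, and suppose that $A,A'$ are within $O(\theta H)$ of points of norm $O(H)$ whose lines in directions $(y,1),(y',1)$ intersect. Dropping $\epsilon,\epsilon'$ and replacing $A,A'$ by these points changes the displayed equation by $O(\theta H)$. The node is therefore within $O(\theta H)$ of the intersection.

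With $H=1$, this locates $L_{\rm lo}$, $L_{\rm hi}$, $P$ and, if present, $C_2$ within $O(\theta)$ of their nominal positions.

*Step 3: the equations.* Let $h_i$ be the depth of $L_i$ from $C_0$. Put $h_{\rm lo}=1$, $h_{\rm hi}=b$ and $H=\max\{\rho,h_1,\dots,h_N\}$. Then $L_i=(0,0,h_i)+O(\theta H)$.

For each equation, apply Step 2 first to cameras 1–4, using $F_1$ and the corresponding $L_i$. Next apply it to $W,W'$, and finally to camera 5, using $F_1$ and $W$. All these nodes have norm $O(H)$, and (3) and its counterpart for $W'$ hold up to $O(\theta H)$. The two observations at $(0,0)$ from camera 5 now give
$$h_{i_1}-h_{i_2}=h_{i_3}-h_{i_4}+O(\theta H).$$

The equation $t_i=1-t_{i'}$ and positivity imply $h_i\le1+b+O(\theta H)$. Hence $H=O(1)$. Also $h_i\ge1$ without the guard, and $h_i\ge1-\kappa-O(\theta)$ with it. Thus $t_i=(h_i-1)/(b-1)$ is a $\tau$-solution.

By Lemma 1, all but $\beta N$ indices satisfy $|t_i-p|\le\beta$. For these indices $h_i\ge1$, and the soft residual is $(\eta\psi(h_i),0)+O(\theta)$. Since $\psi$ is increasing, the choice of $\beta$ proves the claim. ∎

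### C. Optimality of the convex surrogate

**Theorem 2** (*Hardness*). Fix any $\sigma>0$ and $q\in(0,\infty]$. Restrict to instances with identity attitudes, all $\sigma_j=\sigma$, and all $q_k=q$.

1. For every $\rho>1$, gate $g\in(0,\infty]$ and $K'\in[1,K(\rho))$, finding a factor-$K'$ solution of Problem 1 is NP-hard, even if every depth interval is $[1,\rho]$.
2. For every constant $K'\ge1$, finding a factor-$K'$ solution of Problem 2 is NP-hard.

*Proof.* Choose $b\in(1,\rho)$ with $K(b)>K'$. For the second claim, first choose $\rho$ large enough and include the guard. Set
$$c=b+1,\qquad p=\frac1{b+1}.$$
Then $\psi(1)=1$, $\psi(b)=b$ and $h(p)=2b/(b+1)$. Consequently,
$$(1-p)\psi(1)^2+p\psi(b)^2=b,\qquad \psi(h(p))^2=\frac{(b+1)^2}4=bK(b). \tag{4}$$
Choose $\zeta>0$ with
$$(1-\zeta)^3bK(b)>K'(b+\zeta), \tag{5}$$
and apply Lemma 2. Take $\eta$ small enough that $\eta b\le g\sigma$.

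Replace $F_1$, $F_2$ and every camera except $P$ by $M$ copies. Each copy of a camera sees all copies of the landmarks seen by the original, at the original pixels. Every stiff observation now occurs at least $M$ times, and every soft observation occurs once.

Order the frames by starting with $C_0$ and listing copies consecutively. Let $d_k$ be the difference of nominal positions, taking the origin as the nominal position of each link camera.

In the Yes case, place all copies according to Lemma 2. This configuration satisfies the gate. Only $O(N)$ odometry errors are nonzero, and each has norm at most $10\delta\rho$. The constant in $O(N)$ is independent of $\delta$ and $M$. Choose $\delta$ small enough that $\mathcal O\le\zeta N\eta^2/\sigma^2$. By (4),
$$\inf J\le(b+\zeta)N\eta^2/\sigma^2. \tag{6}$$

In the No case, take a feasible configuration with $J\le bK(b)N\eta^2/\sigma^2$. Choose one copy of each node independently and uniformly. The resulting configuration of the original scene is admissible. Its residuals $\epsilon_j$ satisfy
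$$\mathbb E\Big[M\sum_{\rm stiff}|\epsilon_j|^2+\sum_{\rm soft}|\epsilon_j|^2\Big]\le\sigma^2J.$$
Fix a choice for which the bracket is at most $\sigma^2J$.

If $M\ge bK(b)N\eta^2/\theta^2$, every stiff residual is at most $\theta$. Lemma 2 then gives
$$J\ge(1-\zeta)^3bK(b)N\eta^2/\sigma^2. \tag{7}$$
This bound holds trivially for feasible configurations of larger cost as well.

We may take $M=O(N)$, so the construction has polynomial size. By (5)–(7), a factor-$K'$ algorithm would distinguish the cases of Lemma 1. ∎

**Remark 2.** Every landmark in these instances is seen along two different rays, so interval excitation in the sense of [1] holds. The parameter $\eta$ can make the residuals in the Yes case any small fraction of $\sigma$. Coincident pixels are also inessential: changing each pixel by at most $\varepsilon$ changes $\sqrt J$ by at most $\varepsilon\sqrt m/\sigma$. For $g=\infty$, the gap therefore survives all sufficiently small inverse-polynomial perturbations.

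## V. The Excitation Threshold

### A. Convexity above the threshold

Assume that $g<\infty$. For a displacement $u$ of the unknowns, let $\mathcal O_0(u)$ denote the odometry cost with all $d_k=0$. Define
$$G(u)=\mathcal O_0(u)+\sum_j\frac{|a_j(u)|^2}{\overline r_j^{\,2}},\qquad
D(u)=\sum_j\frac{r_j(u)^2}{\underline r_j^{\,2}}.$$
Thus $G$ is the Gram form of the linear regression, and $D$ measures relative changes in depth.

**Definition 1.** The *excitation-to-noise ratio* is
$$\gamma=\frac1g\inf_{D(u)>0}\sqrt{\frac{G(u)}{D(u)}}.$$

It is obtained from the data by a generalized eigenvalue computation. If $\gamma>0$, connectivity implies that $G$ is positive definite.

**Theorem 3** (*Convexity*; cf. [12]). If $\gamma\ge3$, then $J$ is convex on $\mathcal C$. Suppose further that $\gamma>3$ and $\mathcal C\ne\emptyset$, and put
$$\mu=(1-1/\gamma)(1-3/\gamma),\qquad L=\rho^2(1+1/\gamma)(1+3/\gamma).$$
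Problem 1 then has a unique minimizer $z^\star$. From any $z^0\in\mathcal C$, the constrained linear least squares steps
$$z^{t+1}=\arg\min_{z\in\mathcal C}\big\{\nabla J(z^t)^\top(z-z^t)+L\,G(z-z^t)\big\} \tag{8}$$
satisfy
$$G(z^t-z^\star)^{1/2}\le(1-\mu/L)^t\,G(z^0-z^\star)^{1/2}.$$

*Proof.* Fix $z\in\mathcal C$ and a direction $u$. Write $\alpha_j=a_j(u)/r_j(z)$ and $s_j=r_j(u)/r_j(z)$. Since
$$e_j(z+tu)=\frac{e_j+t\alpha_j}{1+ts_j},$$
expansion to second order gives
$$\tfrac12u^\top\nabla^2J(z)u=U^2-4\sum_js_je_j^\top\alpha_j+3V^2,$$
where $U^2=\mathcal O_0(u)+\sum_j|\alpha_j|^2$ and $V^2=\sum_js_j^2|e_j|^2$.

We have $G(u)\le U^2\le\rho^2G(u)$ and $V^2\le g^2D(u)\le U^2/\gamma^2$. By Cauchy–Schwarz, the half-Hessian lies between $(U-V)(U-3V)$ and $(U+V)(U+3V)$. For $\gamma\ge3$, it follows that
$$\mu G(u)\le\tfrac12u^\top\nabla^2J(z)u\le LG(u).$$
This proves convexity, and uniqueness when $\gamma>3$.

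In the inner product defined by $G$, step (8) is a gradient step followed by projection onto $\mathcal C$. The Jacobian of the gradient step is self-adjoint with spectrum in $[0,1-\mu/L]$. Projection is nonexpansive, and $z^\star$ is a fixed point. ∎

The hypothesis can be checked locally. Partition the observations into *track segments* $\mathcal S$, each concerning one landmark. Let $q_{\mathcal S}<\infty$ be the sum of the odometry variances between the first and last frames of $\mathcal S$. Put $r_{\mathcal S}=\min_{j\in\mathcal S}\underline r_j$ and
$$\nu=\max_k\sum_{\mathcal S\text{ spanning step }k}\frac{|\mathcal S|\,q_{\mathcal S}}{r_{\mathcal S}^2}.$$
Let $\Pi_j$ be the projector orthogonal to the measured ray $Q_{k(j)}(y_j,1)$.

**Corollary 1** (*Local parallax*). Suppose that all $\sigma_j\le\sigma$ and that every segment satisfies
$$\max_{j\in\mathcal S}\overline r_j\le\rho_0r_{\mathcal S},\qquad
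\frac1{|\mathcal S|}\sum_{j\in\mathcal S}\Pi_j\succeq\alpha^2I.$$
Then
$$\gamma\ge\frac{\alpha}{\sqrt2\,g\max\{\rho_0\sigma,\sqrt\nu\}}.$$

*Proof.* Let $\mathcal O_{\mathcal S}$ be the part of $\mathcal O_0$ spanned by $\mathcal S$. For $j,j'\in\mathcal S$,
$$|v_j(u)-v_{j'}(u)|^2\le q_{\mathcal S}\mathcal O_{\mathcal S}(u),\qquad |\Pi_{j'}v_{j'}(u)|\le\sigma|a_{j'}(u)|.$$
The first inequality is Cauchy–Schwarz. The second holds because, in camera coordinates, $v_{j'}$ differs from a multiple of the measured ray by $(\sigma_{j'}a_{j'},0)$. Therefore
$$\alpha^2r_j(u)^2\le\frac1{|\mathcal S|}\sum_{j'\in\mathcal S}|\Pi_{j'}v_j(u)|^2
\le\frac{2\sigma^2}{|\mathcal S|}\sum_{j'\in\mathcal S}|a_{j'}(u)|^2+2q_{\mathcal S}\mathcal O_{\mathcal S}(u).$$
Divide by $r_{\mathcal S}^2$ and sum over observations and segments. This gives $\alpha^2D\le2\max\{\rho_0^2\sigma^2,\nu\}G$. ∎

The bound depends on parallax, noise and the number of simultaneous observations. It does not depend on the total number of landmarks or the length of the trajectory.

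### B. Hardness below the threshold

**Theorem 4** (*Sharpness*). Fix $\gamma_0<3$, $\rho_0>1$ and a finite gate $g$. There is $\varepsilon>0$ such that finding a factor-$(1+\varepsilon)$ solution of Problem 1 is NP-hard on instances with $\gamma\ge\gamma_0$ and $\rho\le\rho_0$. The instances use two pixel noise levels and two odometry noise levels, given in binary.

*Proof.* See the Appendix. ∎

### C. Discussions

**Remark 3.** For $\rho=2$, the factors in Theorem 1 are $4$ and $9/8$. For $\rho=10$, they are $100$ and $3.025$. Unless P = NP, no lifting, reweighting or stronger relaxation running in polynomial time improves the second figure in the worst case.

**Remark 4.** Theorems 1 and 3 remain valid when $\mathcal O$ is any sum of squares of affine functions, provided that the surrogate costs have bounded sublevel sets on $\mathcal C$. With exact attitude, this includes accelerometer models with unknown velocities, gravity vector and accelerometer bias.

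**Remark 5.** The lower bounds concern optimization of the likelihood for worst-case data. They do not assert that data randomly drawn from a typical scene are hard, or that accurate estimation requires maximizing the likelihood.

## VI. Conclusion

For monocular SLAM with known attitude and data association, noise creates a gap between linear regression and maximum likelihood that can be measured exactly. Given depth intervals of ratio $\rho$, fixed-weight linear least squares loses a factor $\rho^2$ in the worst case. A single cone program reduces the loss to $(1+\rho)^2/(4\rho)$, which is optimal unless P = NP.

With bounded residuals and an excitation-to-noise ratio above 3, a geometrically convergent sequence of constrained least squares problems reaches the global optimum. No smaller threshold suffices for general noise levels. The average-case complexity below this threshold remains open.

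## Appendix

### Proof of Theorem 4

We may assume $\gamma_0>1$. Choose $c\in(\gamma_0,3)$. Since $\psi(1)=1$, we can choose $\rho\in(1,\rho_0]$ such that
$$\bar\gamma:=\frac{c}{\rho\psi(\rho)}>\gamma_0.$$
Take $b\in(1,\rho)$ and $p=1/2$. For $h\ge1$,
$$(\psi^2)''(h)=\frac{2(c-1)}{h^4}\big(3(c-1)-2ch\big)<0.$$
Hence, for some $\zeta>0$,
$$A_{\rm no}:=(1-\zeta)^3\psi(h(1/2))^2>A_{\rm yes}:=\frac{\psi(1)^2+\psi(b)^2}{2}.$$

Use the scene of Lemma 2 without the guard, with any allowed $\delta,\eta$ and all depth intervals $[1,\rho]$. Replace $P$ by $M$ copies, each with its own soft and stiff observations. Give soft observations standard deviation $\sigma=\eta\psi(\rho)/g$, and stiff observations standard deviation $1/\omega$.

Let the first step go from $C_0$ to $C_1$, with odometry variance $1/\omega^2$. All other steps have variance 1. Choose $d_k$ from nominal positions as in Theorem 2. We will choose $M$ first and then $\omega$.

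*The gap.* In the Yes case, the configuration of Lemma 2 satisfies the gate, since $\eta\psi(b)/\sigma<g$. It has
$$J\le MN\frac{\eta^2}{\sigma^2}A_{\rm yes}+O(N).$$

In the No case, take $\omega\ge g/\theta$. The gate then bounds every stiff pixel residual by $\theta$. Applying Lemma 2 to each copy of $P$ shows that every feasible configuration has
$$J\ge MN\frac{\eta^2}{\sigma^2}A_{\rm no}.$$
For large $M$, the ratio of these bounds exceeds a constant greater than 1.

*The excitation.* It remains to arrange $\gamma\ge\gamma_0$. Let $u_{C_1}$ be the displacement of $C_1$, and put
$$S(u)=|u_{C_1}|^2+\sum_{\rm stiff}|\sigma_ja_j(u)|^2,\qquad
G_s(u)=\rho^{-2}\sum_{\rm soft}|a_j(u)|^2.$$
The forms $S$, $G_s$ and $D$ do not depend on $\omega$, and
$$G\ge\frac{\omega^2}{\rho^2}S+G_s. \tag{9}$$

On $\ker S$, the cameras $C_0,C_1$ do not move, and the relative displacement along every stiff observation is parallel to its measured ray. By triangulation, the reference landmarks and all probes do not move either. Each $L_i$ moves by $(0,0,u_i)$, and every remaining node moves by $O(\max_i|u_i|)$.

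The stiff observations from the probes thus contribute nothing to $D$, and there are $O(N)$ other stiff observations. On $\ker S$ we obtain
$$G_s=Mg^2\bar\gamma^2\sum_iu_i^2,\qquad D\le(M+O(N))\sum_iu_i^2.$$
Fix $\gamma_1\in(\gamma_0,\bar\gamma)$. Taking $M$ to be a sufficiently large multiple of $N$ gives $G_s\ge g^2\gamma_1^2D$ on $\ker S$.

Choose $\xi\in(0,1)$ with $(1-\xi)\gamma_1^2\ge(1+\xi)\gamma_0^2$. Decompose an arbitrary displacement as $u=u'+u''$, with $u'\in\ker S$ and $u''\perp\ker S$. Young's inequality gives
$$G_s(u)\ge(1-\xi)G_s(u')-\xi^{-1}G_s(u''),$$
$$D(u)\le(1+\xi)D(u')+(1+\xi^{-1})D(u'').$$
Therefore
$$G_s(u)-g^2\gamma_0^2D(u)\ge-\Lambda|u''|^2$$
for a polynomially bounded $\Lambda$.

After clearing denominators, the nonzero eigenvalues of $S$ have a positive integer product and are bounded above by the trace. We can therefore compute $s_0>0$, of polynomial bit length, with $S(u)\ge s_0|u''|^2$.

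Choose an integer $\omega\ge g/\theta$, of polynomial bit length, with $\omega^2s_0/\rho^2\ge\Lambda$. By (9), $G\ge g^2\gamma_0^2D$, so $\gamma\ge\gamma_0$ in both the Yes and No cases. The construction takes polynomial time, and Lemma 1 completes the proof. ∎
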